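\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\hmu}{\hat\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Exact Minimax Risk of Monte-Carlo Integration\\ of Differentiable Functions in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the integration of a function of $d$ variables, with gradient bounded by one, from a number $n$ of evaluations that is polynomial in $d$. For every integer $k\ge1$ and $d^{k-1}\ll n\ll d^k$, we prove that the minimax mean squared error over all adaptive randomized algorithms is asymptotic to $1/(2k\pi^2n)$ on the unit cube, and to $1/(2kn)$ for the Gaussian measure. It is attained by an unbiased sampling scheme with equal weights. In the Gaussian case, this scheme matches on every square integrable function an oracle that knows the best polynomial control variate of degree $2k-1$. It needs only $O(d^{k-1})$ samples to do so, although that polynomial has of order $d^{2k-1}$ coefficients.
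\end{abstract}

\section{Introduction}

Crude Monte-Carlo estimates the integral of $f$ with mean squared error $\sigma^2(f)/n$. We ask how much of this error can be removed, by any method, when $f$ is differentiable.

In a fixed dimension $d$, the optimal rate is $n^{-1-2/d}$, and stratified sampling attains it \cite{bakh,haber}. Carpentier and Munos \cite{cm} turned to the constant. They computed it for an oracle that picks the best stratification in hyper-cubes, and designed an adaptive algorithm, LMC-UCB, that matches this oracle. As they point out, these gains require a budget that is exponential in $d$. For smaller budgets they only claim to do as well as crude Monte-Carlo.

Yet Monte-Carlo is mostly used when exponential budgets are out of reach. If $n$ is polynomial in $d$, the best rate is $1/n$, so that the whole problem is to find the constant. Exact minimax errors of randomized integration are known for balls of $L^p$ \cite{mathe}. We know of no explicit minimax constant for a class of functions with bounded gradient.

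There are two classical ways to reduce the variance in this regime. The first is to learn an approximation of $f$ and use it as a control variate. This gives the bounds of Krieg \cite{krieg} for budgets below $2^d$. With the least-squares method of \cite{cd} and $n\gg d^{k-1}$ samples, it removes the terms of $f$ of degree less than $k$. The second is to balance the sample, as in Latin hypercube sampling \cite{stein}, orthogonal arrays \cite{owen92} and randomized quasi Monte-Carlo (see \cite{owen26} for a survey). On the cube there are even formulas with $O(d^{k-1})$ nodes that are exact up to degree $2k-1$ \cite{kup1,kup2}. But exactness does not control the error on the remaining terms, and may increase it. For example, antithetic sampling is exact on odd functions and doubles the variance on even ones.

{\bf Contributions:} We determine the optimal constant for all polynomial budgets, except when $n$ is of the same order as an integer power of $d$.
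\begin{itemize}
\item We prove that if $n=o(d^k)$, every algorithm has mean squared error at least $(1-o(1))/(2k\pi^2n)$ for some $f$ on $[0,1]^d$ with $\|\nabla f\|_2\le1$. The algorithm may be adaptive, biased and nonlinear.
\item We construct a sampling scheme, Bose--Chowla Monte-Carlo (BC-MC), that attains this bound as soon as $n/d^{k-1}\to\infty$. In the worst case, its variance is $2k$ times smaller than that of crude Monte-Carlo or of any fixed stratification, and half that of any learned control variate.
\item We prove the same for the Gaussian measure, together with an oracle inequality for all $f\in L^2$. With $C(k,\eps)d^{k-1}$ samples, BC-MC removes all but a fraction $\eps$ of the variance due to degrees less than $2k$, and multiplies the rest by at most $1+\eps$.
\end{itemize}

Section~\ref{s:set} fixes the notation. Section~\ref{s:low} gives the lower bounds and explains where the factor $2k$ comes from. Section~\ref{s:alg} describes BC-MC, and Section~\ref{s:main} contains the main theorems. The longer proofs are in the Supplementary Material.

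\section{Setting}\label{s:set}

Let $\nu$ be either the uniform measure on $[0,1]$ or the standard Gaussian measure on $\R$. Its Poincar\'e constant is $c_\nu=1/\pi^2$ in the first case and $c_\nu=1$ in the second. We write $\mu(f)$ and $\sigma^2(f)$ for the mean and variance of $f$ under $\nu^{\otimes d}$, and $\mathcal E(f)=\mu(\|\nabla f\|_2^2)$. We consider the classes
\[
\mathcal L_d=\{f\in C^1:\ \sup\nolimits_x\|\nabla f(x)\|_2\le1\}\ \subset\ \mathcal H_d=\{f\in C^1:\ \mathcal E(f)\le1\}.
\]
On the cube, $\mathcal L_d$ is the class studied in \cite{cm}, up to scaling.

An \emph{algorithm} evaluates $f$ at $n$ points and returns a number $\hmu_n$. Each point, and the output, is an arbitrary measurable function of the earlier values and of a random seed. The \emph{minimax risk} of a class $\mathcal F$ is
\[
R_n(\mathcal F)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \E\big(\hmu_n-\mu(f)\big)^2 .
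\]
The integer $k\ge1$ is fixed throughout, limits are taken as $d\to\infty$ with $n=n(d)$, and $u\ll v$ means $u/v\to0$.

Let $h_0=1$. For $m\ge1$, let $h_m(x)=\sqrt2\cos(\pi mx)$ in the uniform case, and let $h_m$ be the normalized Hermite polynomial in the Gaussian case. The products $h_a(x)=\prod_jh_{a_j}(x_j)$, $a\in\mathbb N^d$, form an orthonormal basis, and we write $f=\sum_af_ah_a$. The \emph{degree} of $a\in\Z^d$ is $|a|=\sum_j|a_j|$. Recall that
\begin{equation}\label{e:energy}
\mathcal E(f)=\pi^2\sum_a\|a\|_2^2f_a^2\quad\text{(uniform)},\qquad\qquad \mathcal E(f)=\sum_a|a|f_a^2\quad\text{(Gaussian)}.
\end{equation}
In particular $\sigma^2(f)\le c_\nu\mathcal E(f)$, and the worst-case risk of crude Monte-Carlo on $\mathcal H_d$ is $c_\nu/n$.

\section{Discussion on the minimax risk}\label{s:low}

\subsection{Lower bounds, and comparison with the usual strategies}

The first Lemma is the benchmark that we will attain.

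\begin{lemma}\label{l:low}
If $1\ll n\ll d^k$, then $\liminf nR_n(\mathcal L_d)\ge c_\nu/(2k)$.
\end{lemma}

The obstruction is that nothing can be done about terms of degree $2k$.

\begin{lemma}\label{l:poly}
Let $\nu$ be Gaussian, and let $\mathcal P_d$ be the class of polynomials of degree at most $2k$ with $\sigma^2(f)\le1$. If $1\ll n\ll d^k$, then $nR_n(\mathcal P_d)\to1$.
\end{lemma}

Both Lemmas are proved in Appendix~\ref{a:low}.

Two standard strategies stay away from the benchmark. A \emph{fixed stratified estimate} uses measurable strata of arbitrary shapes and draws $n_i\ge1$ independent points from the conditional law in stratum $i$. The strata and the $n_i$ are chosen before sampling, and $\sum n_i\le n$. A \emph{learned control variate estimate} computes a function $\hat f\in L^2$ from at most $n$ adaptive evaluations. It then averages $f-\hat f+\mu(\hat f)$ over at most $n$ new independent points of law $\nu^{\otimes d}$.

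\begin{lemma}\label{l:usual}
Let $1\ll n\ll d^k$. The worst-case risk on $\mathcal H_d$ is at least $(1-o(1))c_\nu/n$ for fixed stratified estimates, and at least $(1-o(1))c_\nu/(kn)$ for learned control variate estimates.
\end{lemma}

The proof is in Appendix~\ref{a:usual}.

\subsection{An intuition for the factor $2k$: quadratic forms}

Let $\Phi(x)$ be a vector of monomials of degree $k$, with of order $d^k$ entries, and let $\Gamma$ be a symmetric matrix. The polynomial $f=\Phi^\top\Gamma\Phi$ has degree $2k$, and its integral is $\tr(\Gamma T)$ with $T=\mu(\Phi\Phi^\top)$. An evaluation at $x$ reveals no more than the product $\Gamma\Phi(x)$. So integrating $f$ is at least as hard as estimating a trace from $n$ matrix-vector products, in a dimension much larger than $n$.

Lower bounds for trace estimation appear in \cite{wwz,hutch}. The same rank obstruction underlies Rao's bound \cite{rao} and the Schur product method for deterministic quadrature \cite{vyb}. We need a version with the exact constant. Let
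\begin{equation}\label{e:gamma}
\Gamma=\tfrac12(W+W^\top)+\gamma I,
\end{equation}
where $\gamma$ and the entries of the square matrix $W$ are independent standard Gaussian variables.

\begin{lemma}\label{l:trace}
Let $T$ be positive semi-definite. Suppose that $n$ products $\Gamma v_i$ are observed, with the $v_i$ chosen adaptively. Given the seed and the observations, $\tr(\Gamma T)$ is Gaussian with variance at least $(\tr T-n\|T\|_{\rm op})_+^2/(n+1)$.
\end{lemma}

\noindent\emph{Proof.} For symmetric $B$, the variance of $\tr(\Gamma B)$ is $\|B\|_F^2+(\tr B)^2$. By induction on the queries, the conditional law of $\Gamma$ is the same as if the $v_i$ had been fixed in advance. The conditional variance is therefore $\|\Delta\|_F^2+(\tr\Delta)^2$ for some $\Delta=T-\sum_i(v_iw_i^\top+w_iv_i^\top)$. Let $\Pi$ be the orthogonal projection on the span of the $v_i$. By Cauchy--Schwarz,
\[
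\tr T-n\|T\|_{\rm op}\le\tr\big((I-\Pi)T\big)=\tr\Delta-\tr(\Pi\Delta)\le\sqrt{n+1}\,\sqrt{(\tr\Delta)^2+\|\Delta\|_F^2}.\qquad\square
\]

To attain the benchmark, we should thus remove the terms of degree less than $2k$, and lose nothing against crude Monte-Carlo on those of degree $2k$.

\section{The Algorithm BC-MC}\label{s:alg}

\subsection{Algorithm BC-MC}

We first build a random point set on the torus $\T^d=\R^d/\Z^d$. Point sets are counted with multiplicity. Write $e(t)=e^{2\pi it}$. For $0<\rho<1$, let $P_\rho$ be the product of Poisson kernels on $\T^d$, that is, the law with Fourier coefficients $\rho^{|a|}$. There are three independent layers.

The first layer is a lattice. If $k=1$, let $Y_1=\{0\}$ and $N=1$. Otherwise, take a prime $p\in[d,2d]$, put $N=(p^k-1)/(p-1)$, and fix a homomorphism $\log:\F_{p^k}^*\to\Z/N\Z$ with kernel $\F_p^*$. Draw $\theta$ uniformly from the set $\Theta$ of elements of $\F_{p^k}$ of degree $k$ over $\F_p$. Draw $t_1,\dots,t_d$ from $\F_p$ uniformly without replacement. Let
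\begin{equation}\label{e:lattice}
z=\big(\log(\theta-t_j)\big)_{j\le d},\qquad Y_1=\{iz/N:\ 0\le i<N\}.
\end{equation}

The second layer is a cluster whose size does not depend on $d$. Given $\eta\in(0,1)$, put $J=\lceil\eta^{-2k+1/2}\rceil$. For $l\le J$, draw $\alpha_l$ uniformly from $\{\frac1{2k},\dots,\frac{2k-1}{2k}\}$ and $\omega_l$ from $P_\eta$, all independently. Let
\begin{equation}\label{e:cluster}
\Delta_l=\alpha_l(1,\dots,1)+\omega_l,\qquad Y_2=\{0,\Delta_1\}+\dots+\{0,\Delta_J\}.
\end{equation}

The third layer is a small independent perturbation of each point.

The points are then sent to the domain of $f$. In the Gaussian case, each coordinate is produced from $L$ coordinates of the torus by the map
\begin{equation}\label{e:psi}
\Psi_L=F^{-1}\circ F_L\circ S_L,\qquad S_L(y)=\sqrt{2/L}\,\sum_{l\le L}\cos(2\pi y_l).
\end{equation}
Here $F$ is the Gaussian distribution function, and $F_L$ is that of $S_L(y)$ for $y$ uniform. Figure~\ref{f:alg} gives the full procedure. Each point has law $\nu^{\otimes d}$, so the estimate is unbiased.

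\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}\small
{\bf Input:} $n$, $k$, $\eta$, $\rho$. In the Gaussian case, also $L$; steps 1 and 2 then take place in dimension $Ld$.

{\bf One batch of $M=2^JN$ points:}
\begin{enumerate}
\item Draw $Y_1$ and $Y_2$ as in \eqref{e:lattice} and \eqref{e:cluster}. Add to each point of $Y_1+Y_2$ its own independent vector of law $P_\rho$. Call the result $Y$.
\item Translate $Y$ by one uniform vector of the torus.
\item Uniform case: apply $y\mapsto2\,{\rm dist}(y,\Z)$ to each coordinate. Gaussian case: apply $\Psi_L$ to each block of $L$ coordinates, then replace each point $x$ by $\rho x+\sqrt{1-\rho^2}\,x'$, with a new standard Gaussian vector $x'$.
\end{enumerate}
{\bf Output:} Take $\lfloor n/M\rfloor$ independent batches, complete them to $n$ points with independent samples of $\nu^{\otimes d}$, and return the average $\hmu_n$ of $f$ over these points.
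\end{minipage}}
\caption{The algorithm BC-MC.}\label{f:alg}
\end{figure}

\subsection{Bounds on the gain of each frequency}

In the terminology of \cite{owen97}, the \emph{gain} of a random set $Y$ of $M$ points at $a\in\Z^d$ is
\[
G_Y(a)=\frac1M\,\E\Big|\sum_{y\in Y}e(a\cdot y)\Big|^2 .
\]
If $\bar g$ is the average of $g\in L^2(\T^d)$ over a uniform translate of $Y$, Parseval's identity gives
\begin{equation}\label{e:pars}
M\,\V(\bar g)=\sum_{a\ne0}G_Y(a)|\hat g(a)|^2 .
\end{equation}
Independent uniform points have gain one at every $a\ne0$. Moreover $G_{Y_1+Y_2}=G_{Y_1}G_{Y_2}$ by independence.

Let $r(a)$ be the larger of $\sum_j(a_j)_+$ and $\sum_j(-a_j)_+$, and let $\gcd(a)$ be the greatest common divisor of the entries. The next Lemma is the main step of the analysis.

\begin{lemma}\label{l:lattice}
Let $a\ne0$. (i) If $r(a)<k$, then $G_{Y_1}(a)=0$. (ii) In all cases, $G_{Y_1}(a)\le2|a|$. (iii) For every fixed $D$, we have $G_{Y_1}(a)\le\gcd(a)+o(1)$ as $d\to\infty$, uniformly over $|a|\le D$.
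\end{lemma}

Adding the other two layers yields the following.

\begin{lemma}\label{l:gain}
Let $\delta\in(0,1)$. There are $\eta,\rho,K,d_0$, depending only on $k$ and $\delta$, such that $1-\rho^{4k}\le\delta$ and, for $d\ge d_0$,
\[
G_Y(a)\le\delta\quad\text{if }0<|a|<2k,\qquad\qquad G_Y(a)\le\min\{\gcd(a)+\delta,\,K\}\quad\text{if }|a|\ge2k .
\]
\end{lemma}

The proofs are in Appendices~\ref{a:lattice} and~\ref{a:gain}. In a dimension smaller than $d_0$, we build $Y$ in dimension $d_0$ and discard the extra coordinates.

\subsection{Remarks}

\paragraph{The lattice:} The entries of $z$ form a Bose--Chowla set \cite{bc}. Such sets are known to give exact quadrature formulas on the torus \cite{iosue}. Drawing the modulus at random to prevent aliasing is also a known idea \cite{kknu}, and it gives part (ii) of Lemma~\ref{l:lattice}. The random shift and the folding in step 3 are standard \cite{cp,hick}. The sharp constant needs part (iii), which comes from computing a Galois group, in the manner of \cite{bsd}.

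\paragraph{The cluster:} Each pair $\{0,\Delta_l\}$ is very weakly antithetic: its effect on degree $j$ has size at most $\eta^j$. The number $J$ is chosen so that the total effect is large up to degree $2k-1$ and negligible from degree $2k$ on. The cluster damps the low frequencies with $\sum_ja_j\ne0$. It strongly amplifies those with $\sum_ja_j=0$, but the lattice has gain exactly zero on them.

\section{Main results}\label{s:main}

\subsection{An oracle inequality for BC-MC}

The first result holds in every dimension and requires no smoothness.

\begin{theorem}\label{t:oracle}
For every $k\ge1$ and $\eps>0$, there are a constant $C(k,\eps)$ and parameters of BC-MC such that the following holds. For all $d\ge1$, all $n\ge C(k,\eps)\,d^{k-1}$ and all $f\in L^2(\nu^{\otimes d})$,
\begin{align*}
n\,\V(\hmu_n)&\le\min_{\deg P\le2k-1}\sigma^2(f-P)+\eps\,\sigma^2(f)&&\text{in the Gaussian case,}\\
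n\,\V(\hmu_n)&\le\sum_{|a|\ge2k}\gcd(a)f_a^2+\eps\,\sigma^2(f)&&\text{in the uniform case.}
\end{align*}
The minimum is over all polynomials $P$ in $d$ variables of total degree at most $2k-1$.
\end{theorem}

The proof is in Appendix~\ref{a:oracle}.

\subsection{The exact minimax risk}

\begin{theorem}\label{t:main}
Let $k\ge1$ and $d^{k-1}\ll n\ll d^k$. Then
\[
\lim nR_n(\mathcal L_d)=\lim nR_n(\mathcal H_d)=\frac{c_\nu}{2k},
\]
and BC-MC attains this limit. In particular, if $n=d^{\kappa+o(1)}$ where $\kappa>0$ is not an integer, the minimax risk on $[0,1]^d$ is asymptotic to $1/(2\pi^2\lceil\kappa\rceil n)$.
\end{theorem}

\noindent\emph{Proof.} Every nonzero entry of $a$ is at least $\gcd(a)$ in absolute value, so $\gcd(a)\le\|a\|_2^2/|a|$. By \eqref{e:energy}, both bounds of Theorem~\ref{t:oracle} are therefore at most $(\frac1{2k}+\eps)c_\nu\mathcal E(f)$. Since $n/d^{k-1}\to\infty$, we may let $\eps$ tend slowly to zero. The matching lower bound is Lemma~\ref{l:low}.\hfill$\square$

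\medskip
In the Gaussian case, the same points are optimal for every degree of smoothness at once.

\begin{corollary}
Let $\nu$ be Gaussian, fix $0<\lambda_1\le\lambda_2\le\cdots$, and let $\mathcal F_d=\{f:\sum_{a\ne0}\lambda_{|a|}f_a^2\le1\}$. If $d^{k-1}\ll n\ll d^k$, then $nR_n(\mathcal F_d)\to1/\lambda_{2k}$. BC-MC attains this limit without knowing the $\lambda_j$.
\end{corollary}

\noindent\emph{Proof.} On $\mathcal F_d$, the bound of Theorem~\ref{t:oracle} is at most $1/\lambda_{2k}+\eps/\lambda_1$. Conversely $\mathcal F_d$ contains $\lambda_{2k}^{-1/2}\mathcal P_d$, and Lemma~\ref{l:poly} applies.\hfill$\square$

\subsection{Discussion}

\paragraph{Integrating is easier than learning:} Carpentier and Munos set aside the oracle that knows the level sets of $f$, on the ground that finding them is harder than integrating. Our results measure a gap of this kind. By Lemma~\ref{l:usual}, applied with $2k-1$ in place of $k$, a learned control variate needs at least of order $d^{2k-1}$ samples to reach the constant $c_\nu/(2k)$. BC-MC reaches it as soon as $n\gg d^{k-1}$, and never estimates a coefficient of $f$.

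\paragraph{Adaptivity:} The lower bound allows sequential sampling, while BC-MC chooses all its points in advance. So for these budgets, adaptivity does not improve the worst-case risk, even by a constant factor. This does not conflict with the gains of LMC-UCB, which concern a fixed function and $n\to\infty$.

\paragraph{Limits of the results:} When $n$ is of order $d^k$, our bounds only place the limit points of $nR_n$ between $c_\nu/(2k+2)$ and $c_\nu/(2k)$. Also, the constant $C(k,\eps)$ given by the proof is very large, since the cluster has $2^J$ points. BC-MC identifies the optimal variance, but we do not propose it as a practical method in this form.

\section*{Conclusion}

For polynomial budgets, the minimax constant for integrating differentiable functions is a step function of $\log n/\log d$. Each additional factor $d$ in the budget removes two more degrees of the integrand. Table~\ref{t:sum} compares the strategies. It remains to describe the transitions at $n\asymp d^k$, and to treat other product measures.

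\begin{table}[ht]
\centering
\begin{tabular}{|l||c|l|}\hline
{\bf Strategy}&{\bf Limit of $n\times$ risk}&{\bf Justification}\\\hline\hline
Crude Monte-Carlo&$1/\pi^2$&Equation~\eqref{e:energy}\\\hline
Best fixed stratification&$1/\pi^2$&Lemma~\ref{l:usual}\\\hline
Best learned control variate&$1/(k\pi^2)$&Lemma~\ref{l:usual} and \cite[Theorem 1.1]{cd}\\\hline
BC-MC, and best possible&$1/(2k\pi^2)$&Theorem~\ref{t:main}\\\hline
\end{tabular}
\caption{Worst-case risk over $\mathcal H_d$ on the cube, for $d^{k-1}\ll n\ll d^k$.}\label{t:sum}
\end{table}

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proof of Lemmas~\ref{l:low} and~\ref{l:poly}}\label{a:low}

Fix $\eps\in(0,1)$ and a smooth $\chi:\R\to[0,1]$ that equals one on $(-\infty,1+\eps]$ and zero on $[1+2\eps,\infty)$. The constants $c,C>0$ depend only on $k$ and $\eps$.

\paragraph{Step 1: A Lipschitz function with almost maximal variance.}
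We claim that for some $L$ there is a smooth function $\zeta$ of $L$ variables, with mean zero and variance one, such that $\|\nabla\zeta\|_2^2\le(1+3\eps)/c_\nu$ everywhere. In the Gaussian case, take $L=1$ and $\zeta(x)=x$.

In the uniform case we use the central limit theorem, in the spirit of \cite{grs}. Put
\[
S=\sqrt{2/L}\sum_{l\le L}\cos(\pi x_l),\qquad V=\frac2L\sum_{l\le L}\sin^2(\pi x_l),\qquad\zeta_0=L^{1/4}\tanh(L^{-1/4}S)\,\chi(V).
\]
Since $\|\nabla S\|_2^2=\pi^2V$ and $\|\nabla V\|_2\le2\pi/\sqrt L$, we have $\|\nabla\zeta_0\|_2\le\pi\sqrt{1+2\eps}+CL^{-1/4}$. The reflection of all coordinates about $1/2$ shows that $\zeta_0$ has mean zero. As $L\to\infty$, $V\to1$ in probability, so $\zeta_0$ converges in law to a standard Gaussian and its variance is at least $1-o(1)$. Fix a large $L$ and normalize.

\paragraph{Step 2: The features.}
Let $b=\lfloor d/(kL)\rfloor$. Applying $\zeta$ to disjoint groups of coordinates gives vectors $Z_1(x),\dots,Z_k(x)\in\R^b$ whose entries are independent and identically distributed. Let $\beta:[0,\infty)\to[0,1]$ be smooth, with $0\le\beta'\le1$ and $\beta(t)=t$ for $t\le1-\eps$. Define
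\[
u_l(x)=\beta\big(\|Z_l\|_2/\sqrt b\big)\,Z_l/\|Z_l\|_2 .
\]
The map $u=(u_1,\dots,u_k)$ is smooth and takes values in the product $\mathcal B$ of $k$ unit balls. Its Jacobian satisfies
\begin{equation}\label{e:jac}
\|Du\|_{\rm op}^2\le(1+3\eps)/(c_\nu b).
\end{equation}
Let $\Phi(u)=u_1\otimes\dots\otimes u_k$ and $T=\mu(\Phi\Phi^\top)=\mu(u_1u_1^\top)^{\otimes k}$. Since $u_1u_1^\top\preceq Z_1Z_1^\top/b$, we have $\|T\|_{\rm op}\le b^{-k}=o(1/n)$. By the law of large numbers, $\tr T\ge(1-\eps)^{2k}-o(1)$. The variance bound in Lemma~\ref{l:trace} is therefore a number
\begin{equation}\label{e:v}
v\ge\big((1-\eps)^{4k}-o(1)\big)/n.
\end{equation}

\paragraph{Step 3: A random polynomial.}
Let $P(u)=\Phi(u)^\top\Gamma\Phi(u)$, with $\Gamma$ as in \eqref{e:gamma}, and fix $u\in\mathcal B$. The variable $P(u)$ is centered Gaussian with variance at most $2$. Let $\dot\Phi$ be the derivative of $\Phi$ in a unit direction. The corresponding derivative of $P$ is $2\dot\Phi^\top\Gamma\Phi$, and its variance is
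\[
2\|\Phi\|_2^2\|\dot\Phi\|_2^2+6\langle\Phi,\dot\Phi\rangle^2\le8k,
\]
because $\|\dot\Phi\|_2^2\le k$. In the direction of the coordinate $u_{l,i}$, we have $\|\dot\Phi\|_2\le1$ and $|\langle\Phi,\dot\Phi\rangle|\le|u_{l,i}|$. Summing over coordinates gives $\E\|\nabla P(u)\|_2^2\le2kb+6k$. By Gaussian concentration,
\begin{equation}\label{e:bad}
\P\Big(|P(u)|>b^{1/4}\ \text{ or }\ \|\nabla P(u)\|_2^2>2kb(1+\eps)\Big)\le Ce^{-c\sqrt b}.
\end{equation}

We also need a uniform bound on the Hessian. At fixed unit vectors, the $2k$-linear form $(u,u')\mapsto\Phi(u)^\top\Gamma\Phi(u')$ is centered Gaussian with variance at most $2$. Its norm is at most twice its largest absolute value on a product of $\frac1{4k}$-nets of the sphere, and there is such a product with at most $(1+8k)^{2kb}$ points. By a union bound, the norm is at most $C\sqrt b$ on an event $\Omega$ of probability $1-o(1)$. On $\Omega$, it follows that $\sup_{\mathcal B}\|\nabla^2P\|_{\rm op}\le C\sqrt b$.

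\paragraph{Step 4: A local truncation.}
An adaptive algorithm might find the rare points where $\nabla P$ is large. We therefore truncate in a way that reveals no additional information there. Let $\psi$ be smooth, with $0\le\psi'\le1$, $|\psi|\le2b^{1/4}$, and $\psi(t)=t$ for $|t|\le b^{1/4}$. Define
\[
\tilde P=\psi(P)\,\chi\Big(\frac{\|\nabla P\|_2^2}{2kb}\Big),\qquad f=\tilde P\circ u .
\]
Both $P(u)$ and $\nabla P(u)$ are determined by $u$ and $\Gamma\Phi(u)$. So one matrix-vector product suffices to evaluate $f$ at any point.

The gradient of $\tilde P$ vanishes where $\|\nabla P\|_2^2>2kb(1+2\eps)$. Hence, on $\Omega$,
\[
\sup_{\mathcal B}\|\nabla\tilde P\|_2\le\sqrt{2kb(1+2\eps)}\,\Big(1+2b^{1/4}\|\chi'\|_\infty\frac{C\sqrt b}{kb}\Big).
\]
With \eqref{e:jac}, this shows that $f/\sqrt\Lambda\in\mathcal L_d$ on $\Omega$ for large $d$, where $\Lambda=2k(1+3\eps)^2/c_\nu$.

Let $\tau=\mu(P\circ u)=\tr(\Gamma T)$. We have $|\tilde P-P|\le|P|$, and $\tilde P(u)=P(u)$ outside the event in \eqref{e:bad}. By Jensen and Cauchy--Schwarz,
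\begin{equation}\label{e:close}
\E\big(\mu(f)-\tau\big)^2\le Ce^{-c\sqrt b}=o(1/n).
\end{equation}

\paragraph{Step 5: The risk.}
Run any algorithm on $f/\sqrt\Lambda$, and let $\hat\tau$ be its output multiplied by $\sqrt\Lambda$. By Lemma~\ref{l:trace}, given the seed and the matrix-vector products, $\tau$ is Gaussian with variance at least $v$. So $(\hat\tau-\tau)^2$ stochastically dominates $vg^2$, where $g$ is standard Gaussian. For every $A>0$,
\[
\E\big[{\bf1}_\Omega(\hat\tau-\tau)^2\big]\ge v\,\big(\E\min\{g^2,A\}-A\,\P(\Omega^c)\big).
\]
Letting $A$ tend slowly to infinity makes the right side $(1-o(1))v$. By \eqref{e:close} and the triangle inequality, the same asymptotic bound holds with $\mu(f)$ in place of $\tau$. The left side is then at most $\Lambda$ times the worst-case risk on $\mathcal L_d$. Using \eqref{e:v},
\[
\liminf nR_n(\mathcal L_d)\ge\frac{(1-\eps)^{4k}}{(1+3\eps)^2}\,\frac{c_\nu}{2k}.
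\]
Lemma~\ref{l:low} follows by letting $\eps\to0$.

\paragraph{Step 6: Proof of Lemma~\ref{l:poly}.}
Crude Monte-Carlo gives $nR_n(\mathcal P_d)\le1$. For the converse, take $u_l=Z_l/\sqrt b$ and $f=P\circ u$, with no truncation. Then $f$ is a polynomial of degree $2k$, $T=b^{-k}I$, and $v=(1-o(1))/n$.

Write $f=f_0+\gamma\|\Phi\|_2^2$ with $f_0=\Phi^\top W\Phi$. We have $\sigma^2(\|\Phi\|_2^2)=(1+2/b)^k-1\to0$. The Gaussian field $f_0$ has covariance $\langle\Phi(x),\Phi(x')\rangle^2$. So $\mu(f_0^2)$ has expectation $(1+2/b)^k$ and variance $2\iint\langle\Phi(x),\Phi(x')\rangle^4=O(b^{-2k})$. Hence $\Omega=\{\sigma^2(f)\le1+\eps\}$ has probability $1-o(1)$, and Step 5 applies with $\Lambda=1+\eps$.\hfill$\square$

\section{Proof of Lemma~\ref{l:usual}}\label{a:usual}

\paragraph{Stratification.}
Let $\xi=(h_1(x_j))_{j\le d}$, so that each $\sqrt{c_\nu}\,\xi_j$ belongs to $\mathcal H_d$. Consider a stratum $\Omega_i$ of measure $w_i\ge n^{-2}$. The vector $\xi$ is centered and sub-Gaussian, so $\|\E[\xi\mid\Omega_i]\|_2^2=O(\log n)$. Also $\P(\|\xi\|_2^2<(1-\eps)d)$ is exponentially small in $d$ for each $\eps>0$. Thus $\sum_j\V(\xi_j\mid\Omega_i)\ge(1-o(1))d$, uniformly over such strata.

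These strata have total measure at least $1-1/n$, so the sum of $w_i^2/n_i$ over them is at least $(1-1/n)^2/n$. The risk at $f$ is $\sum_iw_i^2\,\V(f\mid\Omega_i)/n_i$. Averaging it over the $d$ functions $\sqrt{c_\nu}\,\xi_j$ gives the claim.

\paragraph{Control variates.}
The risk is at least $\E\,\sigma^2(f-\hat f)/n$. Let $f$ be a standard Gaussian vector in the span of the $D=\binom dk$ functions $h_a$ with $a\in\{0,1\}^d$ and $|a|=k$. Then $\mathcal E(f)=(1+o(1))kD/c_\nu$ in probability. Given $n$ evaluations, $f$ is a translate of a standard Gaussian vector in a subspace of dimension at least $D-n$. So $\sigma^2(f-\hat f)$ stochastically dominates a $\chi^2_{D-n}$ variable, which is $(1+o(1))D$ in probability. Rescaling $f$ gives the claim.\hfill$\square$

\section{Proof of Lemma~\ref{l:lattice}}\label{a:lattice}

If $k=1$, all gains equal one and the claims are immediate. Let $k\ge2$.

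\paragraph{Step 1: Counting roots.}
Let $\phi(X)=\prod_j(X-t_j)^{a_j}=A(X)/B(X)$, with $A$ and $B$ monic and coprime. This is a rational function of degree $r=r(a)\ge1$. The sum of $e(a\cdot y)$ over $Y_1$ is $N$ if $a\cdot z=0$ modulo $N$, and zero otherwise. Therefore
\begin{equation}\label{e:count}
G_{Y_1}(a)=\frac N{\#\Theta}\ \E\sum_{c\in\F_p^*}\#\{\theta\in\Theta:\ A(\theta)=cB(\theta)\},
\end{equation}
where the expectation is over $t=(t_j)$. Each $A-cB$ is a nonzero polynomial over $\F_p$ of degree at most $r$. It has at most $r$ roots, and none in $\Theta$ if $r<k$. Since $N(p-1)\le p^k\le2\,\#\Theta$, this proves (i) and (ii).

The gain depends only on $p$ and on the list of nonzero entries of $a$, and there are finitely many lists with $|a|\le D$. For (iii) we may thus fix the nonzero entries $a_1,\dots,a_s$ and let $p\to\infty$. In particular $p>r$, so all the maps below are separable and tamely ramified.

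\paragraph{Step 2: The map $\phi$ is usually simply branched.}
Call a rational map of degree $r$ \emph{simple} if, on the projective line over the algebraic closure, every value other than $0$ and $\infty$ has at least $r-1$ preimages. We show that $\phi$ is simple with probability $1-O(1/p)$.

Apart from zeros and poles, the finite critical points of $\phi$ are the roots of
\[
Q(X)=\prod_{j\le s}(X-t_j)\sum_{j\le s}\frac{a_j}{X-t_j}.
\]
If $\sum a_j\ne0$, then $\infty$ is a zero or a pole of $\phi$, and $Q$ has leading coefficient $\ell=\sum a_j$. Otherwise put $\ell=\sum a_jt_j$; when $\ell\ne0$, it is the leading coefficient of $Q$, and $\infty$ is not critical. So $\phi$ is simple provided that $\ell\ne0$ and that $\phi$ takes distinct values at the roots $w_i$ of $Q$, listed with multiplicity. For distinct $t_j$, this is the non-vanishing of
\[
H(t)=\ell^E\prod_{i\ne i'}\big(A(w_i)B(w_{i'})-A(w_{i'})B(w_i)\big).
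\]
By symmetry in the roots, $H$ is a polynomial in $\Z[t_1,\dots,t_s]$ when the integer $E$ is large enough.

We check over $\mathbb C$ that $H$ is not the zero polynomial. If $s\le2$, then $\deg Q\le1$ and this is clear. Let $s\ge3$. At a multiple root $w$ of $Q$, the numbers $y_j=1/(w-t_j)$ satisfy $\sum a_jy_j=\sum a_jy_j^2=0$. A nondegenerate quadratic form in $s\ge3$ variables does not vanish on a hyperplane, so these equations define a set of dimension $s-2$. The corresponding $t=(w-1/y_j)_j$ lie in a set of dimension at most $s-1$.

Hence on some open set of $t$, the roots of $Q$ are simple and depend holomorphically on $t$. For two of them, $w\ne w'$, the identities $\phi'(w)=\phi'(w')=0$ give
\[
\frac{\partial}{\partial t_1}\log\frac{\phi(w)}{\phi(w')}=\frac{a_1}{w'-t_1}-\frac{a_1}{w-t_1}\ne0 .
\]
So none of these ratios is identically one, and $H\ne0$. For large $p$, $H$ is also nonzero modulo $p$. The Schwartz--Zippel bound then gives $\P(H(t)=0)=O(1/p)$.

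\paragraph{Step 3: The Galois group.}
Assume that $\phi$ is simple. Let $m=\gcd(a)$ and write $\phi=\psi^m$, where $\psi=\prod_j(X-t_j)^{a_j/m}$ has degree $r'=r/m$. A fibre of $\phi$ over a value other than $0,\infty$ is a union of $m$ fibres of $\psi$, so $\psi$ is simple too.

Let $v$ be an indeterminate, and let $\mathcal G$ be the Galois group of $A-vB$ over $\overline\F_p(v)$. It acts transitively on the $r$ roots. Sorting the roots by the value of $\psi$ divides them into $m$ blocks of size $r'$, which $\mathcal G$ permutes. We claim that $\mathcal G$ contains the group $\mathcal S\simeq(\mathfrak S_{r'})^m$ of all permutations that map each block to itself. We may assume $r'\ge2$.

Suppose that $\psi=\psi_1\circ\psi_2$ with $\deg\psi_1\ge2$. If $\psi_1$ had no critical value other than $0$ and $\infty$, the Riemann--Hurwitz formula would force it to have a single zero and a single pole. Then $\deg\psi_1$ would divide all the $a_j/m$, which is impossible. So $\psi_1$ has a critical value $v_0\ne0,\infty$, and
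\[
r'-1\le\#\psi^{-1}(v_0)\le(\deg\psi_1-1)\deg\psi_2=r'-\deg\psi_2 .
\]
Thus $\deg\psi_2=1$, which means that $\psi$ is indecomposable. By L\"uroth's theorem, its monodromy group is primitive. Taking $\psi_1=\psi$ in the same argument gives a value $v_0\neq0,\infty$ with exactly $r'-1$ preimages. The inertia group at $v_0$ is generated by a transposition. A primitive group that contains a transposition is the full symmetric group, so the monodromy group of $\psi$ is $\mathfrak S_{r'}$.

The stabilizer of a block in $\mathcal G$ is the Galois group over $\overline\F_p(v^{1/m})$. It acts on that block as the monodromy group of $\psi$, that is, as $\mathfrak S_{r'}$. Since $\phi$ is simple, $v_0^m$ has exactly $r-1$ preimages under $\phi$, so $\mathcal G$ itself contains a transposition. This transposition preserves the system of blocks, and so exchanges two roots of the same block. Its conjugates in $\mathcal G$ include all transpositions within blocks, and these generate $\mathcal S$.

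\paragraph{Step 4: Equidistribution.}
We use the Chebotarev theorem in the following form \cite{cohen}. Let $A,B\in\F_p[X]$ be coprime, with $1\le r=\max(\deg A,\deg B)<p$. In the Galois group of $A-vB$ over $\F_p(v)$, let $\mathcal G^*$ be the coset of $\mathcal G$ that acts as the Frobenius map on constants. For each partition of $r$, the proportion of $c\in\F_p$ for which $A-cB$ has that factorization type equals the proportion of elements of $\mathcal G^*$ with that cycle type, up to $O_r(p^{-1/2})$.

The roots of $A-cB$ in $\Theta$ are the roots of its irreducible factors of degree $k$. So the sum over $c$ in \eqref{e:count} equals $p(\varkappa+o(1))$, where $\varkappa$ is the mean number of roots that lie in a $k$-cycle of a uniform element of $\mathcal G^*$.

The elements of $\mathcal G^*$ permute the blocks, because $\psi$ is defined over $\F_p$. By Step 3, $\mathcal G^*$ is a union of cosets of $\mathcal S$. Let $g$ be uniform in one such coset, and fix a root. The period $l$ of its block under $g$ is constant on the coset, and $g^l$ acts on this block as a uniform permutation. The root lies in a $k$-cycle of $g$ exactly when $l$ divides $k$ and its cycle under $g^l$ has length $k/l$. In a uniform permutation of $r'$ objects, the length of the cycle through a given object is uniform on $\{1,\dots,r'\}$. This event therefore has probability at most $1/r'$, and $\varkappa\le r/r'=m$.

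Finally $Np/\#\Theta\to1$, and the $t$ for which $\phi$ is not simple contribute $O(1/p)$ to \eqref{e:count}, by Steps 1 and 2. So $G_{Y_1}(a)\le m+o(1)$.\hfill$\square$

\section{Proof of Lemma~\ref{l:gain}}\label{a:gain}

\paragraph{Step 1: The cluster.}
Write $s(a)=\sum_ja_j$. Since gains multiply,
\[
G_{Y_2}(a)=\Big(1+\eta^{|a|}\,\E\cos\big(2\pi\alpha_1s(a)\big)\Big)^J .
\]
If $0<|s(a)|<2k$, the expectation equals $-1/(2k-1)$. We also have $J\eta^{2k-1}\ge\eta^{-1/2}$ and $J\eta^{2k}\le2\sqrt\eta$. Consequently
\[
G_{Y_2}(a)\le e^{-1/(2k\sqrt\eta)}\quad\text{if }|a|<2k\text{ and }s(a)\ne0,\qquad\qquad G_{Y_2}(a)\le e^{2\sqrt\eta}\quad\text{if }|a|\ge2k .
\]
If $0<|a|<2k$ and $s(a)=0$, then $r(a)=|a|/2<k$, so $G_{Y_1}(a)=0$. With Lemma~\ref{l:lattice}(ii), the product $G=G_{Y_1}G_{Y_2}$ thus satisfies
\begin{equation}\label{e:G}
G(a)\le4k\,e^{-1/(2k\sqrt\eta)}\quad\text{if }0<|a|<2k,\qquad\qquad G(a)\le e^{2\sqrt\eta}\,G_{Y_1}(a)\quad\text{if }|a|\ge2k .
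\end{equation}

\paragraph{Step 2: The perturbation and the parameters.}
The independent perturbations multiply the off-diagonal terms of the gain by $\rho^{2|a|}$. Hence
\[
G_Y(a)=1-\rho^{2|a|}+\rho^{2|a|}G(a).
\]
We choose the parameters in the following order. Take $\rho<1$ with $1-\rho^{4k}\le\delta/2$. Take $D\ge2k$ such that $4j\rho^{2j}\le\delta$ for all $j>D$. Take $\eta$ so small that $4ke^{-1/(2k\sqrt\eta)}\le\delta/2$ and $(e^{2\sqrt\eta}-1)(D+1)\le\delta/2$. Finally, by Lemma~\ref{l:lattice}(iii), take $d_0$ such that $G_{Y_1}(a)\le\gcd(a)+\delta/2$ whenever $0<|a|\le D$ and $d\ge d_0$.

Now apply \eqref{e:G}. If $0<|a|<2k$, then $G_Y(a)\le\delta$. If $2k\le|a|\le D$, then $G_Y(a)\le\max\{1,G(a)\}\le\gcd(a)+\delta$. If $|a|>D$, then $G(a)\le4|a|$, so $G_Y(a)\le1+\delta$. The Lemma holds with $K=D+1$.\hfill$\square$

\section{Proof of Theorem~\ref{t:oracle}}\label{a:oracle}

We may assume that $\eps<1$, $\mu(f)=0$ and $\sigma^2(f)=1$. Take the parameters of Lemma~\ref{l:gain} for $\delta=\eps/7$. Let $\bar f$ be the average of $f$ over one batch, and let $\|\cdot\|$ denote $L^2$ norms.

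\paragraph{Step 0: Reduction to one batch.}
Since $N\le2p^{k-1}$, and since the parameter $L$ chosen below depends only on $k$ and $\delta$, a batch has $M\le C'(k,\delta)d^{k-1}$ points. By independence, $n\V(\hmu_n)\le M\V(\bar f)+M/n$. The last term is at most $\delta$ if $C(k,\eps)=C'/\delta$. It remains to prove the bounds of the Theorem for $M\V(\bar f)$, with $6\delta$ in place of $\eps$.

\paragraph{Step 1: The uniform case.}
If $x=2\,{\rm dist}(y,\Z)$, then $\cos(\pi mx)=\cos(2\pi my)$. So $h_a$ becomes a function of norm one on the torus whose frequencies are $(\pm a_1,\dots,\pm a_d)$. These have the same degree and the same gcd as $a$. Equation~\eqref{e:pars} and Lemma~\ref{l:gain} give
\[
M\V(\bar f)\le\sum_{|a|\ge2k}\gcd(a)f_a^2+\delta .
\]
From now on, $\nu$ is Gaussian.

\paragraph{Step 2: Hermite polynomials on the torus.}
Let $\xi_l=\sqrt2\cos(2\pi y_l)$ for $y\in\T^L$, and for $m\le L$ put
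\[
e_{m,L}=\binom Lm^{-1/2}\sum_{\#I=m}\ \prod_{l\in I}\xi_l .
\]
These functions are orthonormal. The frequencies of $e_{m,L}$ have entries in $\{0,\pm1\}$ and degree $m$. We claim that, for fixed $m$,
\begin{equation}\label{e:herm}
\|h_m\circ\Psi_L-e_{m,L}\|\to0\qquad\text{as }L\to\infty .
\end{equation}
Indeed, the first power sum of the numbers $\xi_l/\sqrt L$ is $S_L$, the second tends to one in probability, and the others tend to zero. Newton's identities, with the expansion $e^{sx-s^2/2}=\sum_ms^mh_m(x)/\sqrt{m!}$, then give $e_{m,L}-h_m(S_L)\to0$ in probability. By \eqref{e:psi} and the central limit theorem, $\Psi_L-S_L\to0$ in probability. So the difference in \eqref{e:herm} tends to zero in probability. Both of its terms converge in law to $h_m$ of a standard Gaussian and have second moment one. Their squares are therefore uniformly integrable, which proves \eqref{e:herm}.

\paragraph{Step 3: Uniformity in the dimension.}
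Let $U:L^2(\nu^{\otimes d})\to L^2(\T^{Ld})$ be the isometry given by composition with $\Psi_L$ in each block. On polynomials of degree at most $D'\le L$, define a second isometry by $Vh_a=\bigotimes_je_{a_j,L}$.

Group the basis functions $h_a$ according to the support of $a$. Both $U$ and $V$ send the group with support $I$ to functions that depend only on the blocks in $I$ and have mean zero in each of them. These spaces are mutually orthogonal for different $I$. So the operator norm of $U-V$ is the largest of its norms on the individual groups. A group has at most $(D')^{D'}$ elements, each a product of at most $D'$ nonconstant factors. Replacing the factors one at a time gives
\[
\|U-V\|_{\rm op}\le(D')^{1+D'/2}\max_{m\le D'}\|h_m\circ\Psi_L-e_{m,L}\| ,
\]
a bound that does not depend on $d$. Choose $D'$ with $\rho^{D'}\le\delta/(2\sqrt K)$. Then, by \eqref{e:herm}, choose $L$ with $\|U-V\|_{\rm op}\le\delta/(2\sqrt K)$. This order of choices is possible because $\rho$ and $K$ do not depend on the dimension of the torus.

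\paragraph{Step 4: The Gaussian case.}
Let $q$ be the quadratic form on the right side of \eqref{e:pars}, in dimension $Ld$. Then $\sqrt q$ is a seminorm and $q\le K\|\cdot\|^2$. By Mehler's formula, averaging $f$ over the Gaussian perturbation in step 3 of the algorithm gives $g=\sum_a\rho^{|a|}f_ah_a$. The perturbations of different points are independent, so the law of total variance yields
\begin{equation}\label{e:tot}
M\V(\bar f)=q(Ug)+\sum_a\big(1-\rho^{2|a|}\big)f_a^2 .
\end{equation}
Let $g'$ be the part of $g$ of degree at most $D'$. By Step 3, $\|Ug-Vg'\|\le\delta/\sqrt K$. The map $V$ preserves degrees, and every frequency of $Vg'$ has gcd one. Lemma~\ref{l:gain} thus gives
\[
q(Vg')\le\sum_{|a|\ge2k}\rho^{2|a|}f_a^2+\delta\le2,\qquad\qquad q(Ug)\le\Big(\sqrt{q(Vg')}+\delta\Big)^2\le q(Vg')+4\delta .
\]
Insert this in \eqref{e:tot}, and use $1-\rho^{2|a|}\le\delta$ for $|a|<2k$. We obtain
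\[
M\V(\bar f)\le\sum_{|a|\ge2k}f_a^2+6\delta=\min_{\deg P\le2k-1}\sigma^2(f-P)+6\delta .\qquad\square
\]

\end{document}
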